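# The Largest Stable Step of Cyclic SAG

Claude

*Autonomous unpublished manuscript*

**Abstract**

With round-robin sampling, the stochastic average gradient (SAG) method needs a learning rate of order $1/(nL)$. We determine the exact limit for sums of $n\ge 50$ convex $L$-smooth functions. It equals $h_n/(nL)$, where $h_n\approx4.206$ is a root of an explicit quadratic. This is about four times the range covered by earlier analyses. Below the limit the method converges linearly on every strongly convex problem. Above it, the method can be trapped in an oscillation with a period of five passes. As the condition number $\kappa$ grows, the best worst-case rate over all constant learning rates is $1-(2h_n+o(1))/(n\kappa)$. This improves the best previous exponent by a factor of more than 16. On ill-conditioned problems, cyclic SAG is thus more than twice as fast per pass as gradient descent.

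## 1 Introduction

Our subject is the minimization of a finite sum

$$f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad\theta\in\mathbb R^d,\quad n\ge2 .$$

Each $f_i$ is convex and has an $L$-Lipschitz gradient $g_i$. Only the average $f$ is assumed to be $\mu$-strongly convex. We write $\theta^*$ for the minimizer, $f^*=f(\theta^*)$, and $\kappa=L/\mu$.

SAG [10] stores one gradient per component, refreshes one of them per iteration, and moves against their mean. Its cyclic version, also called the incremental aggregated gradient method [2], refreshes component $i(t)\equiv t\pmod n$ in iteration $t\ge1$:

$$\theta_t=\theta_{t-1}-\eta a_t,\qquad a_t=\frac1n\sum_{s=t-n}^{t-1}u_s,\qquad u_s=g_{i(s+1)}(\theta_s).\tag{1}$$

The memory is initialized at $\theta_0$, which amounts to setting $\theta_s=\theta_0$ for $-n<s\le0$. We measure the learning rate by

$$h=nL\eta .$$

The method has rate $\rho$ if $\|\theta_t-\theta^*\|^2\in\mathcal O(\rho^t)$, or equivalently $f(\theta_t)-f^*\in\mathcal O(\rho^t)$.

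For $h=2/5$, Glasmachers [4] gives the rate

$$\rho=1-\frac{2}{5n\kappa}\Big(1-\frac9{10n}\Big).$$

An earlier bound [6] depends quadratically on $n\kappa$, and the linear dependence is also obtained in [13, 16]. The best explicit rate we know of is due to Feyzmahdavian and Johansson [3]:

$$\rho=1-\frac1{1+(2n-1)\kappa}\qquad\text{for}\quad h=\frac n{2n-1}.$$

Sun et al. [11] prove linear convergence in the larger range $h<2n/(2n-1)$. Both results allow arbitrary bounded delays.

None of these guarantees matches gradient descent, whose rate per component gradient is $1-(4+o(1))/(n\kappa)$ as $\kappa\to\infty$. The lack of such a guarantee led Mokhtari et al. [9] to design a different method, DIAG, which also stores old iterates. For strongly convex components their bound gives the rate $1-(8+o(1))/((n+1)\kappa)$.

In this paper we show that the unmodified iteration (1) beats all of these rates for large $\kappa$, and we prove a matching lower bound.

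We use several known tools. Summing convexity inequalities over time lags and passing to the frequency domain is the multiplier method of Zames and Falb [14], which was brought to optimization in [7]. The use of lags that are multiples of a period is due to Altshuller [1]. Our continuation argument is modeled on [8]. Our counterexample builds on smooth convex interpolation [12], roots-of-unity cycles [5], and multiplier duality [15]. The new ingredients are a multiplier and a cycle for (1) that match exactly, and their conversion into an asymptotically sharp rate.

## 2 Analysis of SAG up to the critical learning rate

Put $S_n(\phi)=4n^2\sin^2\frac{\phi}{2n}$ and $S_\infty(\phi)=\phi^2$. Let $\phi_1=2\pi/5$, $\phi_2=4\pi/5$ and $\sigma_\pm=(15\pm\sqrt5)/10$. We define $h_n$ as the larger root of

$$2h^2-\big(\sigma_+S_n(\phi_1)+\sigma_-S_n(\phi_2)\big)h+S_n(\phi_1)S_n(\phi_2)=0 .\tag{2}$$

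We will see that both roots are positive and that $4.205<h_n<4.207$ for $n\ge50$. The limit is

$$h_\infty=\frac{\pi^2}{250}\Big(75-3\sqrt5+\sqrt{2470-450\sqrt5}\Big)=4.2064\ldots$$

Set $\underline h_n=h_n$ for $n\ge50$, and $\underline h_n=(1-n^{-2})h_\infty$ for $2\le n<50$.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for all $n\ge2$.*

*(a) If $0<\delta<1$ and $0<h\le(1-\delta)\underline h_n$, then for all $t\ge0$*

$$\|\theta_t-\theta^*\|^2\le\frac{C_0\sqrt\kappa}{\delta}\Big(1+\frac{2\eta\mu}{(1+\xi)^2}\Big)^{-t}\|\theta_0-\theta^*\|^2,\qquad\xi=\frac{C_0}{\sqrt{\delta\kappa}} .$$

*For $h\le1$ the bound holds with $\xi=1/\sqrt\kappa$.*

*(b) If $h>h_n$, then for every sufficiently large $\kappa$ there are $\mu$-strongly convex, $L$-smooth components on $\mathbb R^5$ and a starting point for which the iterates do not converge.*

*(c) Fix $n\ge50$. Let $\rho^*=\inf_{\eta>0}\,\sup\,\limsup_{t\to\infty}\|\theta_t-\theta^*\|^{2/t}$, where the supremum runs over all problems with parameters $n,L,\mu$ and all starting points. Then*

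$$\rho^*=1-\frac{2h_n+o(1)}{n\kappa}\qquad\text{as }\kappa\to\infty .$$

We first fix some notation. The letter $C$ denotes absolute constants that may change from line to line and do not depend on $C_0$. Let

$$v_t=\theta_t-\theta_{t-1},\qquad X_t=\|\theta_t-\theta^*\|^2,\qquad F_t=f(\theta_t)-f^* .$$

For a weight $w\ge1$, let $D_T=\sum_{s=1}^Tw^s\|v_s\|^2$. The stored tangents

$$\ell_s(\theta)=f_{i(s+1)}(\theta_s)+\langle u_s,\theta-\theta_s\rangle$$

define an affine model $m_t=\frac1n\sum_{s=t-n}^{t-1}\ell_s\le f$ with gradient $a_t$. Its error $E_t=f(\theta_t)-m_t(\theta_t)$ lies between $0$ and $\frac L{2n}\sum_{k=1}^n\|\theta_t-\theta_{t-k}\|^2$. Hence for $t\ge n$,

$$E_t\le\frac L{2n}\sum_{k=1}^nk\sum_{t-k<s\le t}\|v_s\|^2\le\frac h{2\eta}\sum_{t-n<s\le t}\|v_s\|^2 .\tag{3}$$

With $M_t=F_t-E_t$ and $Z_t=\ell_t(\theta_t)-\ell_{t-n}(\theta_t)$, the identity $m_{t+1}-m_t=(\ell_t-\ell_{t-n})/n$ gives

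$$M_{t+1}-M_t=\frac{Z_t}n-\frac{\|v_{t+1}\|^2}\eta .\tag{4}$$

In the proof of (a) and in Lemmas 2–4 we allow an arbitrary history $\theta_{-n+1},\dots,\theta_0$, and we replace $\|\theta_0-\theta^*\|$ by $r=\max_{-n<s\le0}\|\theta_s-\theta^*\|$. Since $\sum_ig_i(\theta^*)=0$, we have $\|v_t\|\le\frac hn\max_{t-n\le s<t}\|\theta_s-\theta^*\|$. For $h\le5$ this yields $\|\theta_t-\theta^*\|\le(1+5/n)^tr$, and therefore

$$\|v_t\|\le Chr/n,\qquad F_t+E_t\le CLr^2\qquad(1\le t\le7n).\tag{5}$$

*Proof of Theorem 1.* We rely on Lemmas 2–7, which are proved afterwards.

(a) Put $w=1+2\eta\mu/(1+\xi)^2$. For $h\le1$ the claim follows from Lemmas 2 and 3. So let $h\in H=[1,(1-\delta)\underline h_n]$. We assume for now that the iterates converge linearly to $\theta^*$ at some unspecified rate. Put $\vartheta=\xi/(1+\xi)$. Then

$$y:=n(w-1)=\frac{2h}{\kappa(1+\xi)^2}\le\frac{10\,\delta\vartheta^2}{C_0^2}.$$

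In particular $w^{7n}\le C$ once $C_0\ge4$.

Lemma 4 with $\tau=7n$, together with (5), gives $\delta\sum_{s\ge1}\|v_s\|^2\le Cr^2/n$. Now multiply the inequality of Lemma 4 by $w^\tau-w^{\tau-1}$ and sum over $7n\le\tau\le T$. The left side is at least

$$\delta\sum_{s=7n}^T(w^s-w^{7n-1})\|v_s\|^2\ge\delta D_T-Cr^2/n .$$

We obtain

$$\delta D_T\le Cy\Big(\frac\eta n\sum_{t=1}^Tw^tF_t+D_T\Big)+\frac{Cr^2}n ,$$

which by (5) also holds for $T<7n$. For large $C_0$ we have $Cy\le\delta/2$, so the term $D_T$ on the right can be absorbed. By (3) and (5),

$$\eta\sum_{t=1}^Tw^tE_t\le CnD_T+Cr^2\le\frac{C\vartheta^2}{C_0^2}\,\eta\sum_{t=1}^Tw^tF_t+\frac{Cr^2}\delta .$$

For large $C_0$, Lemma 2 therefore applies with $\Gamma=Cr^2/\delta$. Since $1/\vartheta\le2\sqrt\kappa$, it gives the claimed bound.

It remains to remove the convergence assumption. Fix the problem, and call $h\in H$ *good* if the iterates converge linearly from every history. We have shown that $h=1$ is good. The bound just proved is uniform over good $h$. Hence there is a multiple $T$ of $n$ such that $\max_{T-n<t\le T}\|\theta_t-\theta^*\|\le r/4$ for all good $h$ and all histories.

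Let $\theta_t'$ be generated from the same history with $h'\in H$. Then

$$\|\theta_t-\theta'_t\|\le\Big(1+\frac5n\Big)\max_{s<t}\|\theta_s-\theta'_s\|+\frac{|h-h'|}n\Big(1+\frac5n\Big)^tr .$$

So there is $\varepsilon>0$, depending only on $n$ and $T$, such that $|h-h'|\le\varepsilon$ implies $\|\theta_t-\theta'_t\|\le r/4$ for $t\le T$. If $h$ is good, the iteration with $h'$ then halves $r$ every $T$ steps, and $h'$ is good as well. Thus all of $H$ is good.

(b) This is Lemma 6.

(c) The upper bound on $\rho^*$ follows from (a) with $\delta=\kappa^{-1/3}$ and $h=(1-\delta)h_n$. For the lower bound, fix $h'\in(h_n,5)$ and let $\kappa$ be large. There are three cases.

- If $h\le h'$, Lemma 7(i) with $\nu=\mu$ gives a rate of at least $1-\frac{2h'}{n(\kappa-2h')}$.
- If $h'<h\le5$, take one fixed counterexample for $h'$ and multiply its components by $h'/h$. The iterates are unchanged, the components remain $L$-smooth, and their strong convexity is bounded below uniformly in $h$. So the rate is at least $1$.
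- If $h>5$, Lemma 7(ii) with $\nu=L$ gives a rate of at least $1$.

Letting $h'$ decrease to $h_n$ completes the proof. □

The first lemma turns a bound on the model error into a rate.

**Lemma 2.** *Let $0<\vartheta<1$, $\Gamma\ge0$ and $1\le w\le1+2\eta\mu(1-\vartheta)$. If $\eta\sum_{t=1}^Tw^t(E_t-\vartheta^2F_t)\le\Gamma$, then $w^TX_T\le X_0+2\Gamma/\vartheta$.*

*Proof.* Evaluate $m_t\le f$ at $(1-\vartheta)\theta_t+\vartheta\theta^*$ and bound the right side by strong convexity. This gives

$$\langle a_t,\theta_t-\theta^*\rangle\ge F_t+\frac\mu2(1-\vartheta)X_t-\frac{E_t}\vartheta .\tag{6}$$

Using $(1-\vartheta)F_t\ge\frac\mu2(1-\vartheta)X_t$, we get

$$X_{t-1}\ge X_t+2\eta\langle a_t,\theta_t-\theta^*\rangle\ge wX_t-\frac{2\eta}\vartheta(E_t-\vartheta^2F_t).$$

Multiply by $w^{t-1}$ and sum over $t$. □

For small steps, the hypothesis of Lemma 2 follows from (4).

**Lemma 3.** *Let $h\le1$, $z=1/(1+\sqrt\kappa)$, $\vartheta=1-(1-z)^2$ and $w=1+2\eta\mu(1-\vartheta)$. Then $\eta\sum_{t=1}^Tw^t(E_t-\vartheta^2F_t)\le Cr^2$ for all $T$.*

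*Proof.* By (5), the terms with $t<n$ contribute at most $Cr^2$, so let $T\ge n$. We have $z\le\frac12$ and $y=n(w-1)=2hz^2\le\frac12$. Thus $w\le\frac54$ and $w^n\le\sqrt e$. Convexity of $l\mapsto w^l$ gives

$$\sum_{l=1}^nw^l\le\tfrac32n,\qquad\sum_{l=0}^{k-1}w^l\le\tfrac43k\quad(k\le n).$$

Multiply (4) by $w^{t+1}$, sum over $n\le t\le T$, and use (5) and $-M_{T+1}\le E_{T+1}$:

$$\frac{D_{T+1}}\eta\le\frac1n\sum_{t=n}^Tw^{t+1}Z_t+w^{T+1}E_{T+1}+(w-1)\sum_{t=n}^Tw^tM_t+CLr^2 .\tag{7}$$

Smoothness and (3) give

$$\frac{Z_t}n\le\frac L2\sum_{t-n<s\le t}\|v_s\|^2,\qquad E_{T+1}\le\frac L2\sum_{t=T+1}^{T+n}\ \sum_{t-n<s\le T+1}\|v_s\|^2 .$$

So the first two terms on the right of (7) add up to at most $\frac L2D_{T+1}\sum_{l=1}^nw^l\le\frac3{4\eta}D_{T+1}$. We move them to the left. Using (3) and $\sum_{k\le n}k^2\le\frac58n^3$, we then find

$$\sum_{t=n}^Tw^tE_t\le\frac5{12}Ln^2D_{T+1}\le\frac53hy\sum_{t=n}^Tw^t(F_t-E_t)+CnLr^2 .$$

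Since $\frac53hy\le\frac{10}3z^2$ and $\vartheta=z(2-z)$, it suffices to show $\frac{10}3\le(2-z)^2(1+\frac{10}3z^2)$. For $z\le\frac12$ the right side is at least $4-4z+\frac{15}2z^2\ge\frac{52}{15}>\frac{10}3$. □

For large steps we compare evaluations of one component that are up to five passes apart. For $k\in\mathbb Z$ define polynomials in $x=2\cos\phi$ by

$$A_k(x)=\frac{1-\cos k\phi}{1-\cos\phi},\qquad B_k=A_{k+1}-A_k-1 .$$

For $k>0$ we have $B_k=2\sum_{l=1}^k\cos l\phi$ and $B_{-k}=-2\sum_{l=0}^{k-1}\cos l\phi$. On $[-2,2]$ put

$$R(2\cos\phi)=\frac{S_n(\phi)}{h_n}\quad(0\le\phi\le\pi),\qquad\Phi_k=A_kR+B_k,\qquad N(x)=x^2+x-1 .$$

**Lemma 4.** *Let $1\le h\le(1-\delta)\underline h_n$, and assume that $\theta_t\to\theta^*$ linearly. Then for all $\tau\ge7n$,*

$$\delta\sum_{s\ge\tau}\|v_s\|^2\le C\Big(\eta\sum_{l=0}^4F_{\tau-ln}+V_\tau\Big),\qquad V_\tau=\sum_{\tau-7n<s\le\tau}\|v_s\|^2 .$$

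*Proof.* Put $p_t=n(v_{t+1}-v_t)$ and $\bar v_t=\frac1n\sum_{t-n<s\le t}v_s$. For $t\ge n$ we have $p_t=-\eta(u_t-u_{t-n})$. Hence $\|p_t\|\le h\|\bar v_t\|$, and

$$\ell_t(\theta)-\ell_{t-n}(\theta)=Z_t-\langle p_t,\theta-\theta_t\rangle/\eta .\tag{8}$$

If $s\equiv s'\pmod n$, then $\ell_s$ and $\ell_{s'}$ are tangents of the same smooth convex function. Therefore

$$\ell_s(\theta_s)-\ell_{s'}(\theta_s)\ge\frac1{2L}\|u_s-u_{s'}\|^2 .$$

Let $1\le|k|\le5$ and $t\ge5n$. Take $(s,s')=(t-kn,t)$ if $k>0$, and $(s,s')=(t,t-|k|n)$ if $k<0$. Expand the left side by (8), eliminate $Z$ by (4), and multiply by $2\eta/n$. The result is

$$Q_k(t)\le2\eta\,\mathrm{sgn}(k)\sum_l(M_{t-ln}-M_{t-ln+1}),\tag{9}$$

where

$$Q_k(t)=\frac1h\Big\|\sum_lp_{t-ln}\Big\|^2+2\sum_{(l,l')}\langle p_{t-ln},\bar v_{t-l'n}\rangle+2\,\mathrm{sgn}(k)\sum_l\|v_{t-ln+1}\|^2 .$$

Here $0\le l,l'<|k|$. The pairs are restricted to $l\le l'$ if $k>0$, and to $l>l'$ if $k<0$.

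Each $Q_k(t)$ is a shift-invariant quadratic form in the $v_s$ with $t-5n<s\le t+1$. To find its Fourier symbol, insert $v_t=e^{\mathrm i\omega t}$ with $|\omega|\le\pi$. Then $\|p_t\|^2$ becomes $S_n(n\omega)$, and the inner product indexed by $(l,l')$ becomes

$$\cos\big((l'-l+1)n\omega\big)-\cos\big((l'-l)n\omega\big).$$

These differences telescope, and the symbol of $Q_k$ is

$$A_k(x)\,S_n(n\omega)/h+B_k(x),\qquad x=2\cos n\omega .$$

Take $R$ and the weights $c_k$ from Lemma 5, using the case $n=\infty$ of that lemma when $n<50$. Let $\phi=\arccos(x/2)$. Then $|n\omega|\ge\phi$, so $S_n(n\omega)\ge S_n(\phi)\ge(1-n^{-2})\phi^2$. For every $n\ge2$ it follows that $S_n(n\omega)/h\ge(1+\delta)R(x)$. Since $A_k\ge0$ and $A_1=1$, the symbol of $Q=\sum_kc_kQ_k$ is at least

$$N(x)^2/1000+0.9\,\delta R(x)\ge\delta/C .$$

The last step uses $R(x)\ge\phi^2/6$ and $N(2)\neq0$.

Let $\chi_s$ be $0$ for $s\le\tau-6n$, $1$ for $s\ge\tau-5n$, and linear in between. A tilde marks quantities formed from the square-summable sequence $\tilde v_s=\chi_sv_s$, $s\in\mathbb Z$. Parseval's identity gives

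$$\frac\delta C\sum_{s\ge\tau}\|v_s\|^2\le\sum_{t<\tau}\tilde Q(t)+\sum_{t\ge\tau}Q(t).$$

We have $\|\tilde p_t\|\le\chi_th\|\bar v_t\|+\|v_{t+1}\|$, and $\tilde p_t=0$ for $t<\tau-6n$. By the Cauchy–Schwarz inequality, the first sum on the right is therefore at most $CV_\tau$. By (9) and $M_t\to0$, the second is at most $C\eta\sum_{l=0}^4(F_{\tau-ln}+E_{\tau-ln})$. Finally, $\eta E_{\tau-ln}\le CV_\tau$ by (3). □

The next two lemmas share some algebra. The zeros of $N$ are $x_j=2\cos\phi_j$, namely $x_1=\frac{\sqrt5-1}2$ and $x_2=-\frac{\sqrt5+1}2$. Put $R_j=R(x_j)$ and $\lambda=S_n(\phi_2)/S_n(\phi_1)=4\cos^2\frac\pi{5n}$. Equation (2) says that $R_2=\lambda R_1$ is the smaller zero of

$$q(z)=z(z-\sigma_+)+\lambda(2-\sigma_-z).$$

We have $q(0)>0$, and both summands are negative at $z=-x_2$. Hence (2) has two positive roots, and $0<R_2<-x_2$.

Next, $\Phi_1=R+x$ and $\Phi_{-2}=(x+2)(R-1)$. Expanding and using (2) gives

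$$\Phi_1(x_2)\Phi_{-2}(x_1)-\Phi_1(x_1)\Phi_{-2}(x_2)=\sqrt5\,\big(R_1R_2-\sigma_+R_1-\sigma_-R_2+2\big)=0 .\tag{10}$$

**Lemma 5.** *Let $50\le n\le\infty$. There are weights $c_1,c_{-2},c_3,c_{-4},c_5\in[0,1]$ with $c_1\ge0.9$ such that $\Phi=\sum_kc_k\Phi_k$ satisfies $\Phi\ge N^2/1000$ on $[-2,2]$.*

*Proof.* We choose the weights so that $\Phi$ has double zeros at $x_1$ and $x_2$. We then show that $W=\Phi/N^2$ is convex and bound it by its tangent at $0$.

*Choice of weights.* Let $\epsilon=0.012$ and

$$(c_1,c_{-2},c_3,c_{-4},c_5)=(1-\gamma,\ \alpha-\beta,\ \beta,\ \gamma,\ \epsilon).$$

The relevant polynomials are as follows.

| $k$ | $A_k$ | $B_k$ |
|---|---|---|
| $1$ | $1$ | $x$ |
| $-2$ | $x+2$ | $-x-2$ |
| $3$ | $(x+1)^2$ | $(x+1)(x^2-2)$ |
| $-4$ | $x^2(x+2)$ | $-x(x+2)(x-1)$ |
| $5$ | $N^2$ | $(x^3-3x)N$ |

They give

$$\Phi=\Phi_1+\alpha\Phi_{-2}+N\big[\beta(R+x)+\gamma((x+1)R-x)+\epsilon(NR+x^3-3x)\big].$$

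Set $\alpha=\frac{R_1+x_1}{(x_1+2)(1-R_1)}$. Then $\Phi(x_1)=0$, and (10) gives $\Phi(x_2)=0$. The conditions $\Phi'(x_j)=0$ form the linear system

$$\beta(R_j+x_j)+\gamma\big((x_j+1)R_j-x_j\big)=K_j+\epsilon(x_j+1),\qquad j=1,2,\tag{11}$$

where

$$K_j=-\frac{\big(1+\alpha(x_j+2)\big)R'(x_j)+1+\alpha(R_j-1)}{2x_j+1}.$$

We define $\beta$ and $\gamma$ by (11).

We now enclose these numbers for all $n\ge50$ at once. From $\sin^2z\ge z^2(1-z^2/3)$ and the monotonicity of $\sin z/z$ we get

$$0.999917\le\frac{16\,R(0)}{25\,R_1}\le1 .\tag{12}$$

Differentiating $R$ gives

$$-R'(2\cos\phi)=\frac{R(2\cos\phi)}{\phi\sin\phi}\cdot\Big(\frac\phi{2n}\cot\frac\phi{2n}\Big),\tag{13}$$

where the last factor lies in $[0.99978,1]$ for $\phi\le4\pi/5$. Each row of the next table follows from the rows above it.

| quantity | obtained from | lower bound | upper bound |
|---|---|---|---|
| $\lambda$ | $n\ge50$ | 3.999368 | 4 |
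| $R_2$ | sign change of $q$ | 1.50161 | 1.50163 |
| $R_1$ | $R_2/\lambda$ | 0.37540 | 0.37547 |
| $R(0)$ | (12) | 0.58651 | 0.58668 |
| $-R'(x_1)$ | (13) | 0.31403 | 0.31417 |
| $-R'(x_2)$ | (13) | 1.01625 | 1.01650 |
| $-R'(0)$ | (13) | 0.37330 | 0.37350 |
| $\alpha$ | definition | 0.60752 | 0.60764 |
| $K_1$ | definition | 0.08626 | 0.08654 |
| $K_2$ | definition | 0.02339 | 0.02359 |
| $\beta$ | (11) | 0.1067 | 0.1072 |
| $\gamma$ | (11) | 0.0411 | 0.0416 |

The determinant of (11) exceeds $0.68$, and the weights lie in the required ranges. The table also gives $4.205<h_n=S_n(\phi_1)/R_1<4.207$.

*Convexity.* Let $A=\sum_kc_kA_k$. For $z\ge0$,

$$\begin{aligned}A(-2-z)={}&(1-\gamma+\beta+\epsilon)+(3\beta-\alpha-4\gamma+6\epsilon)z\\&+(\beta-4\gamma+11\epsilon)z^2+(6\epsilon-\gamma)z^3+\epsilon z^4\\ \ge{}&1-0.39z+0.07z^2>0 .\end{aligned}$$

The map $\phi\mapsto2\cos\phi$ sends the strip $|\mathrm{Re}\,\phi|<\pi$ onto $\mathbb C\setminus(-\infty,-2]$ and identifies only $\pm\phi$. Since $S_n$ is even and entire, $R$ extends analytically to this slit plane. It has continuous boundary values on either side of the slit, and it is $\mathcal O(|x|)$ at infinity. The same holds for $W$, because the double zeros cancel, $\deg A\le4$, and $\deg B_k\le5$.

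The point $-2\cosh s$, $s\ge0$, on the upper side of the slit corresponds to $\phi=\pi-\mathrm is$. There

$$\mathrm{Im}\,S_n(\phi)=-2n^2\sin(\pi/n)\sinh(s/n)\le0,$$

with the value $-2\pi s$ for $n=\infty$. Hence $\mathrm{Im}\,W=A\,\mathrm{Im}R/N^2\le0$ on the upper side. Cauchy's formula on a keyhole contour gives, for real $x>-2$,

$$W''(x)=\frac2\pi\int_{-\infty}^{-2}\frac{\mathrm{Im}\,W(z+\mathrm i0)}{(z-x)^3}\,dz\ge0 .$$

*The tangent at zero.* We have $W(0)=\Phi(0)$ and $W'(0)=\Phi'(0)+2\Phi(0)$. With $A(0)=1+2\alpha-\beta-\gamma+\epsilon$,

$$\begin{aligned}\Phi(0)&=A(0)R(0)-2\alpha,\\ \Phi'(0)&=A(0)R'(0)+(\alpha+\beta-2\epsilon)R(0)+1-\alpha-\beta+\gamma+3\epsilon .\end{aligned}$$

The tangent takes the value $5\Phi(0)+2\Phi'(0)$ at $x=2$ and the value $-3\Phi(0)-2\Phi'(0)$ at $x=-2$. On the box given by the table, both are monotone in each of the variables $(R(0),R'(0),\alpha,\beta,\gamma)$.

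- The first is smallest at $(0.58651,-0.37350,0.60764,0.1072,0.0416)$, where it exceeds $0.0020$.
- The second is smallest at $(0.58668,-0.37330,0.60752,0.1067,0.0416)$, where it exceeds $0.0017$.

By convexity, $W>1/1000$ on $[-2,2]$. □

The two frequencies at which $\Phi$ vanishes produce the counterexample.

**Lemma 6.** *Let $n\ge2$ and $h>h_n$. For all sufficiently small $\mu>0$ there are $\mu$-strongly convex, $L$-smooth components on $\mathbb R^5$ and a point $\theta_0$ such that (1), with the memory initialized at $\theta_0$, does not converge.*

*Proof.* We use [12, Theorem 4]. For $0\le\mu<L$, finitely many triples $(\theta,u,\varphi)$ are points, gradients and values of a $\mu$-strongly convex $L$-smooth function if and only if every ordered pair of them has nonnegative *slack*

$$\varphi'-\varphi-\langle u,\theta'-\theta\rangle-\frac{\|u'-u\|^2}{2L}-\frac{\mu}{2(1-\mu/L)}\Big\|\theta'-\theta-\frac{u'-u}L\Big\|^2 .$$

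This extends to countably many triples by applying the Arzelà–Ascoli theorem to the gradients of the finite interpolants. The slack is additive over orthogonal blocks of coordinates.

*A periodic orbit.* Put $b_1=-(R_2+x_2)>0$ and $b_2=R_1+x_1>0$. The numbers

$$\Sigma_k=b_1\Phi_k(x_1)+b_2\Phi_k(x_2)$$

depend only on $k$ modulo $5$. We claim that none of them is positive. Clearly $\Sigma_0=\Sigma_1=0$, and (10) gives $\Sigma_{-2}=0$. Since $\Phi_{-1}=R-2$ and $R_j<2$, we have $\Sigma_{-1}<0$. Finally, $\Phi_2=(x+2)(R+x-1)$ gives

$$\Sigma_2=b_1(\sqrt5\,b_2-x_1-2)-b_2(x_2+2).$$

This is negative, because $\lambda>3.6$ implies $b_2<1.07$.

In $\mathbb C^2=\mathbb R^4$ define sequences $\hat u_t$ and $\hat\theta_t$ with coordinates

$$\hat u_{t,j}=\zeta_je^{\mathrm i\phi_jt/n},\qquad\hat\theta_{t,j}=\frac{h(1-e^{-\mathrm i\phi_j})}{LS_n(\phi_j)}\,\hat u_{t,j},\qquad\zeta_j=\sqrt{\frac{LS_n(\phi_j)\,b_j}{h(1-\cos\phi_j)}} .$$

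They are nonconstant and have period $5n$. Summing a geometric series shows that $\hat\theta_t-\hat\theta_{t-1}=-\frac\eta n\sum_{s=t-n}^{t-1}\hat u_s$.

Assign the function value $0$ to every point. Consider the pair with the unprimed triple at time $t$ and the primed triple at time $t-kn$. Since

$$\mathrm{Re}\big[(1-e^{-\mathrm ik\phi})(1-e^{-\mathrm i\phi})\big]=-(1-\cos\phi)B_k,$$

its slack for $\mu=0$ equals

$$-\sum_{j=1}^2b_j\Big(A_k(x_j)\frac{S_n(\phi_j)}h+B_k(x_j)\Big).$$

If $5\nmid k$, then $A_k(x_j)>0$, and $h>h_n$ makes this strictly larger than $-\Sigma_k\ge0$. If $5\mid k$, the two triples coincide. There are only finitely many distinct pairs, so all these slacks remain nonnegative for small $\mu>0$.

*The initialization.* We add a fifth coordinate. Let $\nu=1/(4n\eta)$. Then $\nu<L$, because $h>h_n=S_n(\phi_2)/R_2>1$. Let $z_t$ be the scalar iterates of Lemma 7(i), so that $z_t=1$ for $t\le0$ and $0<z_t\le z_1<1$ for $t\ge1$. For $\Lambda>0$ and $t>-n$ define

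$$\theta_t=\big(\hat\theta_{\max(t,0)},\,\Lambda z_t\big),\qquad u_t=\big(\hat u_t,\,\nu\Lambda z_t\big),\qquad\varphi_t=\tfrac\nu2\Lambda^2z_t^2 .$$

The history is constant, and $\theta_t=\theta_{t-1}-\frac\eta n\sum_{s=t-n}^{t-1}u_s$ for $t\ge1$.

Take $\mu<\nu$ small, and consider two distinct times $s\equiv t\pmod n$. The fifth coordinate contributes the slack

$$\frac{(\nu-\mu)(L-\nu)}{2(L-\mu)}\Lambda^2(z_s-z_t)^2\ge0 .$$

If $s,t\ge0$, the first four coordinates also contribute a nonnegative slack. Otherwise one time is negative and the other is positive. Then $|z_s-z_t|\ge1-z_1$, while the contribution of the first four coordinates is uniformly bounded. For large $\Lambda$, all slacks are therefore nonnegative.

Interpolating each residue class modulo $n$ separately yields the components $f_i$. On these, (1) generates the sequence $\theta_t$, which does not converge. □

The last lemma collects the facts about quadratics used above.

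**Lemma 7.** *Let $f_i(\theta)=\frac\nu2\theta^2$ on $\mathbb R$ for all $i$, with $\nu>0$ and $\theta_0=1$.*

*(i) If $n\eta\nu\le\frac14$, then $1-\frac{\eta\nu}{1-2n\eta\nu}\le\theta_t/\theta_{t-1}<1$ for all $t\ge1$.*

*(ii) If $n\eta\nu>\pi^2/2$, then the iterates do not converge.*

*Proof.* (i) By induction, all earlier ratios lie in $[1-2\eta\nu,1]$. For $1\le k\le n$ this gives

$$0<\theta_{t-k}\le(1-2\eta\nu)^{-n}\theta_{t-1}\le\frac{\theta_{t-1}}{1-2n\eta\nu}.$$

Inserting these bounds into (1) proves the claim.

(ii) Let $c=\eta\nu/n$. The steps satisfy $v_t=v_{t-1}-c\sum_{k=1}^nv_{t-k}$ for $t\ge2$, with $v_1\ne0$ and $v_t=0$ for $t\le0$. The shifts of this sequence span all solutions of the recurrence. So if $v_t\to0$, all zeros of

$$P(z)=z^n-z^{n-1}+c(z^{n-1}+\dots+1)$$

lie in the open unit disc. Each zero then contributes more than $\frac12$ to the derivative of $\arg P(e^{\mathrm i\omega})$. Hence the argument of

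$$e^{-\mathrm in\omega/2}(e^{\mathrm i\omega}-1)P(e^{\mathrm i\omega})=-4\sin^2\tfrac\omega2\,\cos\tfrac{n\omega}2+\mathrm i\big(2c-4\sin^2\tfrac\omega2\big)\sin\tfrac{n\omega}2$$

increases strictly on $(0,\pi/n]$. Since $2c>\pi^2/n^2$, this curve stays in the upper half-plane. But its argument tends to $\pi/2$ as $\omega\to0$ and equals $\pi/2$ at $\omega=\pi/n$, which is a contradiction. □

## 3 Discussion and Conclusion

For $n\ge50$, Theorem 1 identifies the critical learning rate of cyclic SAG and, to leading order in $1/\kappa$, its best worst-case rate. The table lists the constant $c$ in the rate $1-c/(n\kappa)$ per component gradient, for large $n$ and $\kappa$.

| method and analysis | $nL\eta$ | $c$ |
|---|---|---|
| cyclic SAG [4] | 0.4 | 0.4 |
| cyclic SAG [3] | 0.5 | 0.5 |
| gradient descent, best constant step | – | 4 |
| DIAG [9] | – | 8 |
| cyclic SAG, Theorem 1 (sharp) | approaching 4.206… | 8.41… |

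Since $2\underline h_n>8n/(n+1)$, our rate beats the DIAG bound for every $n\ge2$ once $\kappa$ is large. It needs neither stored iterates nor strongly convex components. The optimality statement concerns iteration (1) only. Momentum and random sampling can change the order of the complexity.

There is also a gain at moderate condition numbers. For $\eta=1/(nL)$, part (a) gives the explicit rate

$$\rho=\Big(1+\frac2{n(1+\sqrt\kappa)^2}\Big)^{-1}.$$

For all $n\ge2$, this is better than the rate of [4] at every $\kappa\ge1$, and better than that of [3] at every $\kappa\ge2$.

A rigorous stopping criterion, which was one motivation for small steps in [4], remains available with large steps. Inequality (6) with $\vartheta=\frac12$, combined with (3), gives for $t\ge n$

$$f(\theta_t)-f^*\le\frac{\|a_t\|^2}\mu+h\eta\sum_{t-n<s\le t}\|a_s\|^2 .$$

Three points remain open. We have not treated the boundary case $h=h_n$. For $n<50$ we have only placed the threshold between $(1-n^{-2})h_\infty$ and $h_n$. Finally, we have not optimized $C_0$, which determines how large $\kappa$ must be before our bound favors steps near the threshold.
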